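# Rate Certificates for Hybrid Heavy-Ball Systems: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum methods with resets can be analyzed through linear matrix inequalities (LMIs). The main theorem of Le and Teel asserts that two such inequalities certify an exponential rate for a Polyak-type and a Nesterov-type iteration. We prove the Polyak case at full strength from a single three-point inequality, without importing any lemma. We then show by a scalar example that the Nesterov case is false as stated. After one term is added to one of the LMIs, the same proof covers that case, with the original algorithm and constant.

## I. Introduction

Momentum speeds up gradient methods but can make them oscillate, and a common remedy is to reset the momentum when it points uphill [1]. Le and Teel [2] model such resets as a switched feedback system. Their main result, [2, Thm. IV.1], assigns one LMI to each mode and derives an exponential rate from their joint feasibility.

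LMI analysis of optimization methods was developed in [3]. Lyapunov functions that add the objective gap to a quadratic form were brought into this analysis in [4] and [5]. The proof in [2], the only one we know for the switched system, follows [4]. It uses time-varying weights, imports two function-value bounds from [4, Lemma 4.1], and imports a sector inequality for the gradient. The usual proof of that inequality applies the co-coercivity theorem to a shifted objective [6, Thms. 2.1.5 and 2.1.12]. The closest simpler argument is that of Hu and Lessard [5, Thm. 4 and Rem. 6] for systems without switching. It avoids the weights but still takes the sector inequality from co-coercivity.

We keep the Lyapunov function of these works and the one-step contraction of [5]. The simplification is that the function-value bounds and the sector inequality all follow from one elementary inequality by substitution. No co-coercivity theorem, auxiliary objective, or time-varying weight is needed. Our substitution for the sector inequality adapts the symmetric choice of points in [7, Lemma 2.1]. The general device of comparing quadratic upper and lower bounds is classical; see [8, App. A].

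We do not prove all of [2, Thm. IV.1] as printed, because part of it is false. In the Nesterov iteration, the reset test and the update can evaluate the gradient at different points, and the sign claims [2, Eq. 29] can then fail. Theorem IV.1 below proves the entire Polyak case, and the Nesterov case whenever those claims hold. Theorem IV.2 covers all Nesterov trajectories under a corrected LMI. Section V shows that a correction is necessary. We know of no earlier notice of this error. Section III treats the continuous-time theorem of [2] and is not used afterward.

## II. Problem Setting

We minimize $\phi:\mathbb R^n\to\mathbb R$ under the following assumption, which holds in both theorems of [2].

**Assumption II.1.** The function $\phi$ is differentiable, $\nabla\phi$ is $L$-Lipschitz, and, for some $\mu\in(0,L]$,

$$
\phi(z)\ge\phi(y)+\langle\nabla\phi(y),z-y\rangle+\tfrac\mu2|z-y|^2\qquad\forall y,z\in\mathbb R^n. \tag{1}
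$$

Let $q^*$ be the minimizer and $\phi^*$ the minimum. All systems below commute with translations, so we normalize $q^*=0$ and $\phi^*=0$. In particular, $\nabla\phi(0)=0$.

## III. Continuous-Time Exponential Rates

The hybrid heavy-ball system with damping $K>0$ flows and jumps according to

$$
\dot q=p,\qquad \dot p=-Kp-\nabla\phi(q),\qquad (q,p)^+=(q,0). \tag{2}
$$

Jumps occur only where $\langle\nabla\phi(q),p\rangle\ge0$, and a timer separates them by a time of at least $\underline T>0$.

For quadratic $\phi$, [2, Thm. III.1] derives exponential convergence from two LMIs. The second, [2, Eq. 9b], requires a matrix $P$ and a number $\sigma_2>0$ such that

$$
(q,0)^TP(q,0)-(q,p)^TP(q,p)+\sigma_2\langle u,p\rangle\le0\qquad\forall q,p,u\in\mathbb R^n.
$$

This fails for $p\ne0$ and $u=tp$ with $t$ large, so that theorem holds vacuously. Exponential convergence can instead be proved without LMIs, using a Lyapunov function of the kind employed in [9] for the flow alone.

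**Theorem III.1.** *Let $\phi$ be quadratic and satisfy Assumption II.1. Put $E:=\phi(q)+\frac12|p|^2$ and $\eta:=K/(2L+K^2)$. For every $\underline T>0$, every solution of (2) satisfies*

$$
E(t,j)\le3E(0,0)\exp(-2\eta\mu t/3),
$$

*where $t$ is the elapsed time and $j$ is the number of jumps.*

*Proof.* Let $u:=\nabla\phi(q)$ and $W:=E+\eta\langle u,p\rangle$. Diagonalizing the Hessian gives $2\mu\phi(q)\le|u|^2\le2L\phi(q)$. Hence $|\langle u,p\rangle|\le\sqrt L\,E$, and $\eta\sqrt L\le\frac12$ gives $\frac12E\le W\le\frac32E$. During flows,

$$
\begin{aligned}
\dot W&\le-K|p|^2+\eta\left(L|p|^2-K\langle u,p\rangle-|u|^2\right)\\
&\le-\tfrac K2|p|^2-\tfrac\eta2|u|^2\le-\eta\mu E\le-\tfrac23\eta\mu W,
\end{aligned}
$$

where we used $-2K\langle u,p\rangle\le K^2|p|^2+|u|^2$ and $\eta\mu\le K$. At a jump, $\langle u,p\rangle\ge0$, so $W^+=\phi(q)\le W$. Integrating and comparing $W$ with $E$ proves the claim. ∎

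## IV. Discrete-Time Exponential Rates

### A. Dynamic equations

The state is $x_k=(q_{k-1},q_k)$. For $x=(x_1,x_2)$, write $q:=x_2$ and $d:=x_2-x_1$. Given $h>0$ and $0\le\underline\beta\le\overline\beta\le1$, one step is

$$
y=q+\gamma d,\qquad q^+=q+\beta d-hu,\qquad x^+=(q,q^+), \tag{3}
$$

with $u=\nabla\phi(y)$ and

$$
\beta=\begin{cases}
\overline\beta&\text{if }\langle\nabla\phi(q+\theta d),d\rangle<0\quad\text{(non-reset)},\\
\underline\beta&\text{if }\langle\nabla\phi(q+\theta d),d\rangle\ge0\quad\text{(reset)}.
\end{cases} \tag{4}
$$

The *Polyak system* has $\gamma=\theta=0$. The *Nesterov system* has $\gamma=\beta$. For the latter, [2] gives two different tests: the regions in [2, Eq. 22] correspond to $\theta=\overline\beta$, while the law in [2, Eq. 15] corresponds to $\theta=0$. We treat both.

### B. LMI conditions

For given $y,u\in\mathbb R^n$, define

$$
G(w,z):=\langle u,w-z\rangle+\tfrac L2|w-y|^2-\tfrac\mu2|z-y|^2 .
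$$

We specify symmetric matrices by their quadratic forms in a free vector $e=(x,u)\in\mathbb R^{3n}$. With $y,q^+,x^+$ given by (3) for $\beta=\overline\beta$, let

$$
\begin{aligned}
e^TM_Pe&=(x^+)^TPx^+-\rho^2x^TPx,\\
e^TM_1e&=G(q^+,q),\\
e^TM_2e&=G(q^+,0),\\
e^TM_3e&=\langle u-\mu y,\,Ly-u\rangle/(\mu+L),\\
e^TMe&=-\langle u,d\rangle .
\end{aligned} \tag{5}
$$

A subscript $R$ denotes the same matrix for $\beta=\underline\beta$. The conditions [2, Eq. 25] are

$$
M_P+a\rho^2M_1+a(1-\rho^2)M_2+\lambda M_3+\sigma M\le0, \tag{6a}
$$

$$
M_{P,R}+a\rho^2M_{1,R}+a(1-\rho^2)M_{2,R}+\lambda_RM_{3,R}-\sigma_RM\le0. \tag{6b}
$$

**Remark IV.1.** These are the matrices of [2]. There, $M_1=N_1+N_2$ and $M_2=N_1+N_3$, where $N_1,N_2,N_3$ have the quadratic forms

$$
\langle u,q^+-y\rangle+\tfrac L2|q^+-y|^2,\qquad
\langle u,y-q\rangle-\tfrac\mu2|y-q|^2,\qquad
\langle u,y\rangle-\tfrac\mu2|y|^2 .
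$$

We read two cross-references in [2, Thm. IV.1] as its proof does: $M_3$ is formed with the discrete-time output $y$, and the trajectory is that of the switched system [2, Eq. 23].

**Theorem IV.1.** *Let Assumption II.1 hold. Suppose that (6a) and (6b) hold with $a>0$, $\rho\in(0,1]$, $\lambda,\lambda_R,\sigma,\sigma_R\ge0$, and a positive semidefinite $P\in\mathbb R^{2n\times2n}$. Then every trajectory of the Polyak system satisfies, for all $k\ge0$,*

$$
\phi(q_k)-\phi^*\le c\rho^{2k},\qquad c:=\phi(q_0)-\phi^*+\tfrac1a(x_0-x^*)^TP(x_0-x^*), \tag{7}
$$

*where $x^*:=(q^*,q^*)$. So does every trajectory of the Nesterov system along which*

$$
\langle u,d\rangle\le0\ \text{ at non-reset steps},\qquad\langle u,d\rangle\ge0\ \text{ at reset steps}. \tag{8}
$$

*Proof.* Fix $y$ and let $u=\nabla\phi(y)$. The Lipschitz bound gives

$$
\phi(w)-\phi(y)-\langle u,w-y\rangle=\int_0^1\langle\nabla\phi(y+t(w-y))-u,\,w-y\rangle\,dt\le\tfrac L2|w-y|^2 .
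$$

Subtracting (1) yields the three-point inequality

$$
\phi(w)-\phi(z)\le G(w,z)\qquad\forall w,z\in\mathbb R^n. \tag{9}
$$

If $L>\mu$, choose $w,z$ so that $y=w+z$ and $u=\mu w+Lz$. Then (9), based first at $y$ and then at $0$, gives

$$
\begin{aligned}
\phi(w)-\phi(z)&\le\tfrac L2|z|^2-\tfrac\mu2|w|^2+\langle\mu w+Lz,\,w-z\rangle,\\
\phi(z)-\phi(w)&\le\tfrac L2|z|^2-\tfrac\mu2|w|^2 .
\end{aligned}
$$

Their sum is $0\le(L-\mu)\langle w,z\rangle$. Since $u-\mu y=(L-\mu)z$ and $Ly-u=(L-\mu)w$, we obtain

$$
\langle u-\mu y,\,Ly-u\rangle\ge0. \tag{10}
$$

If $L=\mu$, apply (10) with a larger Lipschitz constant and pass to the limit.

Now evaluate the LMI of the active mode at the current $e=(x,u)$. Its last two terms are nonnegative by (10) and (8), and (8) holds for the Polyak system by the switching rule (4). Drop these terms, and bound the two values of $G$ from below by (9). What remains is

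$$
(x^+)^TPx^+-\rho^2x^TPx+a\rho^2\big(\phi(q^+)-\phi(q)\big)+a(1-\rho^2)\phi(q^+)\le0 .
$$

This says that $V(x):=a\phi(q)+x^TPx$ satisfies $V(x^+)\le\rho^2V(x)$. Hence $a\phi(q_k)\le V(x_k)\le\rho^{2k}V(x_0)$, which is (7). ∎

If $\underline\beta=\overline\beta$, the Nesterov trajectory does not depend on $\theta$, and taking $\theta=\overline\beta$ makes (8) automatic. In general, the LMIs must account for the distance between $y$ and the test point $q+\theta d$. Define the symmetric matrix $D$ by $e^TDe=|d|^2$, write $s_+:=\max\{s,0\}$, and set

$$
\delta:=L(\overline\beta-\theta)_+,\qquad\delta_R:=L(\theta-\underline\beta)_+ .
$$

**Theorem IV.2.** *Assume the hypotheses of Theorem IV.1, with $\sigma\delta D$ added to the left side of (6a) and $\sigma_R\delta_RD$ added to the left side of (6b). Then every trajectory of the Nesterov system satisfies (7).*

*Proof.* For real $r,s$,

$$
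\langle\nabla\phi(q+rd)-\nabla\phi(q+sd),\,d\rangle\le L(r-s)_+|d|^2,
$$

by convexity if $r\le s$ and by the Lipschitz bound otherwise. At a non-reset step, take $(r,s)=(\overline\beta,\theta)$ and use (4) to get $e^T(M+\delta D)e\ge0$. At a reset step, take $(r,s)=(\theta,\underline\beta)$ to get $e^T(-M+\delta_RD)e\ge0$. These inequalities replace (8) in the preceding proof. ∎

For either test in [2], only one LMI changes. If $\theta=\overline\beta$, then $\delta=0$ and $\delta_R=L(\overline\beta-\underline\beta)$. If $\theta=0$, then $\delta=L\overline\beta$ and $\delta_R=0$.

## V. Example: Scalar Quadratic Objective

Consider the Nesterov system with

$$
n=1,\quad\phi(q)=\tfrac12q^2,\quad\mu=L=1,\quad h=\tfrac23,\quad\underline\beta=0,\quad\overline\beta=1. \tag{11}
$$

### A. Failure of the uncorrected conditions

**Theorem V.1.** *For (11), conditions (6a) and (6b) hold strictly with $\rho=\frac14$, a positive definite $P$, and positive $a,\lambda,\lambda_R,\sigma,\sigma_R$. Yet, for both $\theta=1$ and $\theta=0$, the trajectory from $x_0=(3,1)$ has $\phi(q_k)=\frac12\,9^{-k}$. Thus no constant $c$ gives $\phi(q_k)\le c\rho^{2k}$ for all $k$.*

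*Proof.* Put $v:=u-y$. In each mode the sector term in (5) equals $-v^2/2$. The quadratic form of each LMI is therefore

$$
F(x)+v\,\ell(x)+(\kappa-\lambda/2)v^2,
$$

with $\lambda_R$ in place of $\lambda$ in the reset mode. Here the quadratic form $F$, the linear form $\ell$, and the constant $\kappa$ do not depend on that multiplier. If $F$ is negative definite, completing the square in $v$ shows that the whole form is negative definite for a sufficiently large multiplier. It thus suffices to check each LMI strictly on $u=y$, where $q^+=y/3$ and $G(w,z)=\phi(w)-\phi(z)$.

Take

$$
a=1,\qquad x^TPx=(5q+d)^2+\tfrac12q^2,\qquad\sigma=\tfrac92,\qquad\sigma_R=\tfrac58 .
$$

Then $P$ is positive definite, and on $u=y$,

$$
V(x)=(5q+d)^2+q^2,\qquad V(x^+)=(2y-q)^2+\tfrac19y^2 .
$$

In the non-reset mode $d=y-q$, so

$$
F=V(x^+)-\tfrac1{16}V(x)-\tfrac92yd=-\tfrac1{16}q^2-\tfrac{65}{144}y^2 .
$$

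In the reset mode $y=q$, so

$$
F=V(x^+)-\tfrac1{16}V(x)+\tfrac58qd=-\tfrac{37}{72}q^2-\tfrac1{16}d^2 .
$$

Both forms are negative definite, which proves feasibility.

At $x_0=(3,1)$ we have $q=1$ and $d=-2$. If $\theta=1$, then $(q+d)d>0$, so the system resets and moves to $(1,\frac13)=x_0/3$. If $\theta=0$, then $qd<0$, so it takes a non-reset step to $(1,-\frac13)$. It then resets and reaches $(-\frac13,-\frac19)=-x_0/9$. The dynamics commute with multiplication by nonzero scalars, so $|q_k|=3^{-k}$ in both cases. ∎

**Remark V.1.** The example does not depend on the endpoint values $\mu=L$ and $\overline\beta=1$. Since the LMIs are strict, they still hold for $\mu<1<L$ and $\overline\beta<1$, all sufficiently close to $1$. The trajectory for $\theta=\overline\beta$ is unchanged. For $\theta=0$, the state is multiplied by $-(2\overline\beta-1)/9$ every two steps, which is still slower than $\rho=\frac14$ permits.

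Reading [2, Thm. IV.1] as a statement about the unswitched system does not rescue it either. For (11), that system is $3q_{k+1}=2q_k-q_{k-1}$, whose characteristic roots have modulus $1/\sqrt3>\frac14$.

### B. Solutions of the corrected conditions

For (11) with $\theta=1$, Theorem IV.2 certifies every $\rho\in(\frac13,1]$, so the infimum of the certified rates is the true rate. Here $\delta=0$ and $\delta_R=1$. Take $a=1$, $\sigma=\frac29$, and $x^TPx=\frac12q^2+\varepsilon d^2$. On $u=y$, the non-reset form at $\varepsilon=0$ is

$$
-(\rho^2-\tfrac19)q^2-\tfrac19d^2,
$$

and it remains negative definite for small $\varepsilon>0$. The reset form is

$$
-\big(\rho^2-\tfrac19-\tfrac49\varepsilon\big)q^2-\varepsilon\rho^2d^2+\sigma_R(qd+d^2),
$$

which is negative definite if we choose first $\varepsilon>0$ and then $\sigma_R>0$ small. Large $\lambda$ and $\lambda_R$ complete the certificate as before.

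The Nesterov reset rates in [2, Fig. 1] were computed from the uncorrected conditions, so they require a new justification. We have not recomputed them and do not claim that those particular values are wrong.
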